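# Axial data on high-dimensional spheres: The asymptotic equivalence of the Bingham and Gaussian models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference in the Bingham model on the unit sphere of $\mathbb R^p$ rests on the scatter matrix $\mathbf S_n$ of the $n$ observations. We show that, after normalizing traces, $\mathbf S_n+\mathbf S_n^2$ is close in total variation to a Wishart matrix with scale $\boldsymbol\Omega+\boldsymbol\Omega^2$, where $\boldsymbol\Omega=\mathrm E[\mathbf S_n]$. No relation between $n$ and $p$ is needed. With $m=\min(n,p)$ and $\delta=p\operatorname{tr}[\boldsymbol\Omega^2]-1$, the error is $O((\delta+1/m)^{1/2})$, provided that the eigenvalues of $p\boldsymbol\Omega$ are bounded away from zero and are $O(\sqrt{p/m})$. Under these eigenvalue bounds and as $m\to\infty$, the Bingham experiment restricted to $\delta\le r_n$ is therefore asymptotically equivalent, in Le Cam's sense, to a Gaussian covariance experiment whenever $r_n\to0$. For the scale-free version of this Gaussian experiment, $r_n\to0$ is also necessary. When $\delta$ is only bounded, the Bingham law remains contiguous to the Wishart law. As applications, we obtain confidence regions for the axis of a Watson distribution, and we remove the dimension restriction from the minimax lower bound of Cutting, Paindaveine and Verdebout.

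*MSC2020 subject classifications:* Primary 62H11, 62B15; secondary 62E17, 60B20

*Keywords:* Bingham distribution; Directional statistics; High-dimensional statistics; Le Cam distance; Total variation; Wishart distribution

# 1. Introduction

We consider inference from independent observations $\mathbf X_1,\dots,\mathbf X_n$ on the unit sphere $\mathcal S^{p-1}$ whose common density is proportional to
$$\mathbf x\mapsto\exp(\mathbf x'\mathbf A\mathbf x),\tag{1}$$
where $\mathbf A$ is a symmetric matrix. This is the Bingham [4] model, the standard model for axial data; see [18]. It contains the uniform distribution ($\mathbf A=\mathbf 0$) and the Watson distributions ($\mathbf A=\kappa\boldsymbol\theta\boldsymbol\theta'$). The scatter matrix $\mathbf S_n:=n^{-1}\sum_i\mathbf X_i\mathbf X_i'$ is sufficient. Unlike in Gaussian multivariate analysis, however, its distribution has no usable closed form, and the normalizing constant in (1) is a hypergeometric function of a matrix argument.

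High-dimensional results for axial data have therefore been obtained one problem at a time. Cutting, Paindaveine and Verdebout [9] found the detection threshold of the Bingham test of uniformity. They proved it rate-optimal against Watson alternatives by adapting a Gaussian argument of Cai and Ma [7]. The adaptation requires expansions of hypergeometric functions, and these impose $p/n^{1/3}\to\infty$, a condition that they conjectured could be relaxed. Jiang and Pham [13] obtained the minimax rate for $p\gg n$ by a separate analysis. Both [13] and [21] point to the lack of a likelihood expansion for the Watson model with unspecified axis. These results resemble their Gaussian counterparts, which raises a general question: do high-dimensional axial data and Gaussian data pose the same statistical problems?

Existing approximations do not settle this. The Gaussian limits in [8,10] concern finite-dimensional projections of an observation. Random matrix theory describes particular functions of $\mathbf S_n$, such as its extreme eigenvalues under uniformity [3,22] or its linear spectral statistics [17]. A normal approximation of the whole matrix is too restrictive, since even for a Wishart matrix it holds in total variation only when $p^3=o(n)$; see [6,12]. Finally, $\mathbf S_n$ itself is not close in total variation to a rescaled Wishart matrix, even under uniformity.

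In the present work, we show that a correction free of unknown parameters removes this last obstacle. Under bounds on the population eigenvalues, we compare the law of $\mathbf S_n+\mathbf S_n^2$ with a Wishart law, uniformly in $n$ and $p$ (Section 2). We deduce that the Bingham and Gaussian experiments are asymptotically equivalent on a parameter set that extends far beyond the detection threshold, and we identify where equivalence with the scale-free Gaussian experiment stops (Section 3). On this set, every decision problem with bounded loss has the same asymptotic solution in both models. We illustrate this for Watson distributions (Section 4) and close with a wrap up (Section 5). Proofs are given in the Appendix.

# 2. A Wishart approximation for the scatter matrix

The model (1) is a regular exponential family. It can thus be parametrized by $\boldsymbol\Omega:=\mathrm E[\mathbf X_1\mathbf X_1']$, which ranges over the positive definite matrices with trace one ([5], Theorem 3.6). Write $\|\cdot\|$ for the Frobenius norm and let
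$$m:=\min(n,p),\qquad \delta=\delta(\boldsymbol\Omega):=p\operatorname{tr}[\boldsymbol\Omega^2]-1=\frac1p\|p\boldsymbol\Omega-\mathbf I_p\|^2 .$$
Throughout, $n,p\ge2$ and $K\ge2$ is an arbitrary fixed constant. For $0\le r\le K$, define
$$\Theta_{n,p}(r):=\Big\{\boldsymbol\Omega:\ \operatorname{tr}[\boldsymbol\Omega]=1,\ \ K^{-1}\mathbf I_p\preceq p\boldsymbol\Omega\preceq K\sqrt{p/m}\,\mathbf I_p,\ \ \delta(\boldsymbol\Omega)\le r\Big\}.\tag{2}$$
The set $\Theta_{n,p}(K)$ contains every $\boldsymbol\Omega$ for which the eigenvalues of $p\boldsymbol\Omega$ lie in $[1/K,K]$. When $p>n$, it also allows eigenvalues of order $\sqrt{p/n}$, the order at which a single large eigenvalue becomes detectable.

Let $\mathcal W_n(\boldsymbol\Gamma)$ be the law of $\mathbf W/\operatorname{tr}[\mathbf W]$, where $\mathbf W$ is Wishart with $n$ degrees of freedom and scale $\boldsymbol\Gamma$ (it is singular if $n<p$). Put
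$$\mathbf V_n:=\frac{\mathbf S_n+\mathbf S_n^2}{\operatorname{tr}[\mathbf S_n+\mathbf S_n^2]},\qquad\boldsymbol\Gamma:=\boldsymbol\Omega+\boldsymbol\Omega^2 .$$
We write $\mathcal L(\cdot)$ for a law, $d_{\rm TV}$ for total variation distance and $\mathrm{KL}$ for Kullback–Leibler divergence. Our main result is the following (see Appendix A for a proof).

**Theorem 2.1.** *There is a constant $C$, depending only on $K$, with the following property. For any $n,p$ and any Bingham distribution with $\boldsymbol\Omega\in\Theta_{n,p}(K)$, there is a probability measure $\mathrm P^*$ such that*
$$d_{\rm TV}\big(\mathcal L(\mathbf V_n),\mathrm P^*\big)\le\frac Cm\qquad\text{and}\qquad\mathrm{KL}\big(\mathrm P^*\,\big\|\,\mathcal W_n(\boldsymbol\Gamma)\big)\le C\Big(\delta+\frac1m\Big).$$

Pinsker's inequality and the entropy inequality $\mathrm P(E)\log(1/\mathrm Q(E))\le\mathrm{KL}(\mathrm P\|\mathrm Q)+\log2$ then give, respectively, the two parts of the next result.

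**Corollary 2.1.** *For Bingham distributions with $\boldsymbol\Omega\in\Theta_{n,p}(K)$, (i)*
$$d_{\rm TV}\big(\mathcal L(\mathbf V_n),\mathcal W_n(\boldsymbol\Gamma)\big)\le C(\delta+1/m)^{1/2};$$
*(ii) along any sequence with $m\to\infty$, events whose probability under $\mathcal W_n(\boldsymbol\Gamma)$ tends to zero also have vanishing probability under $\mathcal L(\mathbf V_n)$.*

Part (i) applies to every measurable function of $\mathbf V_n$, including functions of its eigenvectors. For rotationally symmetric alternatives, the detection threshold of the Bingham test found in [9] reads $\delta\asymp1/n$, whereas Part (i) only needs $\delta\to0$ and $m\to\infty$. For instance, $o(p)$ eigenvalues of $p\boldsymbol\Omega$ may differ from one by a fixed amount, however large $n$ is. Part (ii) does not require $\delta$ to be small. It transfers consistency results and rates in probability to all well-conditioned Bingham distributions.

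The quadratic term in $\mathbf V_n$ cannot be dropped. To see this, consider the function $\mathbf M\mapsto\frac12(np\operatorname{tr}[\mathbf M^2]-n-p+1)$, with $p/n$ converging to a positive constant. At $\mathbf S_n$, it is the standardized Bingham statistic, which is asymptotically $\mathcal N(0,1)$ under uniformity [20]. Under $\mathcal W_n(\mathbf I_p)$, it is asymptotically $\mathcal N(1,1)$; see [16]. The two laws thus stay at total variation distance at least $2\Phi(1/2)-1\approx0.38$ in the limit, where $\Phi$ is the standard normal distribution function.

The proof does not expand the normalizing constant of (1). Any perturbation of the data matrix that preserves its Frobenius norm can be followed by a rotation of $\mathbb R^n$ that restores the unit length of each observation, and such rotations do not change $\mathbf S_n$. Integrating by parts along the combined motion bounds a relative Fisher information, and a logarithmic Sobolev inequality concludes. Computing the score of a marginal law by lifting vector fields is a classical idea, familiar from Malliavin calculus and from [1]. The work here is to control the lift uniformly in $n$ and $p$.

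# 3. Asymptotic equivalence with the Gaussian model

We compare three experiments, all indexed by $\boldsymbol\Omega\in\Theta_{n,p}(r)$.

- In $\mathcal B_{n,p}(r)$, one observes the $n\times p$ matrix $\mathbf X$ whose rows form a Bingham sample.
- In $\mathcal G_{n,p}(r)$, one observes an $n\times p$ matrix $\mathbf Y$ with independent $\mathcal N(\mathbf 0,p\boldsymbol\Gamma/\operatorname{tr}[\boldsymbol\Gamma])$ rows.
- In the scale-free experiment $\mathcal G^\circ_{n,p}(r)$, one observes only $\mathbf Y/\|\mathbf Y\|$. This is the relevant experiment when the overall variance is a nuisance parameter, as in tests of sphericity.

Let $\Delta$ denote the Le Cam distance [15]. If two experiments are at distance $\varepsilon$, then, for any loss with values in $[0,1]$, each risk function available in one is matched in the other up to $\varepsilon$, uniformly in the parameter. Here the passage from axial to Gaussian data is explicit. Let $\mathbf O$ be uniform on the $n\times n$ orthogonal group and let $R^2\sim\chi^2_{np}$, with $\mathbf O$, $R$ and $\mathbf X$ independent. Set
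$$\mathbf Y^*:=R\,\mathbf O\,\frac{\mathbf X(\mathbf I_p+\mathbf S_n)^{1/2}}{\|\mathbf X(\mathbf I_p+\mathbf S_n)^{1/2}\|}.$$
We then have the following result (see Appendix B for a proof).

**Theorem 3.1.** *There is a constant $C$, depending only on $K$, such that, for any $n,p$ and $0\le r\le K$, the three quantities*
$$\sup_{\boldsymbol\Omega\in\Theta_{n,p}(r)}d_{\rm TV}\big(\mathcal L(\mathbf Y^*),\mathcal L(\mathbf Y)\big),\quad\Delta\big(\mathcal B_{n,p}(r),\mathcal G_{n,p}(r)\big),\quad\Delta\big(\mathcal B_{n,p}(r),\mathcal G^\circ_{n,p}(r)\big)$$
*are at most $C(r+1/m)^{1/2}$.*

Gaussian procedures may thus be applied to $\mathbf Y^*$, and Gaussian lower bounds hold for all procedures based on $\mathbf X$, up to this error. For the scale-free experiment, the restriction on $r$ is exact (see Appendix B for a proof).

**Theorem 3.2.** *Let $(p_n)$ diverge to $\infty$ at an arbitrary rate and let $(r_n)$ be a sequence in $[0,K]$. Then $\Delta(\mathcal B_{n,p_n}(r_n),\mathcal G^\circ_{n,p_n}(r_n))\to0$ if and only if $r_n\to0$.*

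The obstruction is explicit: along a suitable curve of parameters, the information in the two experiments differs asymptotically by the factor $1+\delta$.

# 4. Results under Watson alternatives

Consider the Watson distribution with axis $\pm\boldsymbol\theta$ and concentration $\kappa$. Put $e_2:=\mathrm E[(\mathbf X_1'\boldsymbol\theta)^2]$ and $\omega:=(1-e_2)/(p-1)$. Then $\boldsymbol\Gamma$ is proportional to $\mathbf I_p+h\boldsymbol\theta\boldsymbol\theta'$, with
$$h=\frac{pe_2-1}{1-e_2}\cdot\frac{1+e_2+\omega}{1+\omega}.\tag{3}$$
In this submodel, the eigenvalue bounds in (2) already force $\delta$ to be small. This yields the following result (see Appendix C for all proofs of this section).

**Theorem 4.1.** *If $K^{-1}\le pe_2\le K\sqrt{p/m}$, then*
$$d_{\rm TV}\big(\mathcal L(\mathbf V_n),\mathcal W_n(\mathbf I_p+h\boldsymbol\theta\boldsymbol\theta')\big)\le C/\sqrt m,$$
*where $C$ depends only on $K$.*

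Exact Gaussian pivots therefore become approximate pivots for axial data. For $\boldsymbol\vartheta\in\mathcal S^{p-1}$, let
$$R_n(\boldsymbol\vartheta):=\frac{\boldsymbol\vartheta'\mathbf V_n^2\boldsymbol\vartheta-(\boldsymbol\vartheta'\mathbf V_n\boldsymbol\vartheta)^2}{\boldsymbol\vartheta'\mathbf V_n\boldsymbol\vartheta\,(1-\boldsymbol\vartheta'\mathbf V_n\boldsymbol\vartheta)},$$
with $0/0:=1$. Let $b_\alpha$ be the upper $\alpha$-quantile of the $\mathrm{Beta}(\frac{p-1}2,\frac{(n-1)(p-1)}2)$ distribution.

**Corollary 4.1.** *Under the assumption of Theorem 4.1, the region $\{\boldsymbol\vartheta:R_n(\boldsymbol\vartheta)\le b_\alpha\}$ contains $\boldsymbol\theta$ with a probability that differs from $1-\alpha$ by at most $C/\sqrt m$.*

This region requires no estimate of $\kappa$, and it remains valid when the axis cannot be estimated consistently. We now return to tests of uniformity.

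**Corollary 4.2.** *Let $p=p_n\to\infty$, and consider Watson alternatives with concentration $\kappa_n$. (i) If $\kappa_n=o(p_n^{3/2}/\sqrt n)$ and $\kappa_n=o(p_n)$, then any sequence of tests $(\phi_n)$ satisfies*
$$\inf_{\boldsymbol\theta}\mathrm E_{\boldsymbol\theta,\kappa_n}[\phi_n]\le\mathrm E_0[\phi_n]+o(1).$$
*(ii) If $p_n/n\to y\in(0,\infty)$ and $p_ne_2-1\to\tau\sqrt y$ with $0<\tau<1$, then the maximin power at level $\alpha$, with the axis unspecified, converges to*
$$1-\Phi\Big(z_\alpha-\sqrt{-\tfrac12\{\log(1-\tau^2)+\tau^2\}}\Big),$$
*where $z_\alpha$ is the upper $\alpha$-quantile of $\mathcal N(0,1)$.*

Part (i) is Theorem 4.2 of [9] without the condition $p_n/n^{1/3}\to\infty$. It was conjectured there that any positive power of $n$ could replace $n^{1/3}$; in fact $p_n\to\infty$ is enough. Part (ii) is the Gaussian power envelope of Onatski, Moreira and Hallin [19], and is included to illustrate the transfer. It strictly exceeds the limiting power $1-\Phi(z_\alpha-\tau^2/2)$ of the Bingham test given in [9].

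# 5. Wrap up

We showed that a quadratic correction turns the scatter matrix of a Bingham sample into an approximate Wishart matrix, whatever the relative sizes of $n$ and $p$. Table 1 summarizes the results.

**Table 1.** Comparison of the Bingham and Gaussian models as $\min(n,p)\to\infty$, under the eigenvalue bounds in (2)

| | $\delta\le r_n\to0$ | $\delta\le r$, with $r>0$ fixed |
|---|---|---|
| $\mathcal L(\mathbf V_n)$ contiguous to $\mathcal W_n(\boldsymbol\Gamma)$ | yes | yes |
| Uniform approximation in total variation | yes | no |
| Equivalence with $\mathcal G^\circ$ | yes | no |
| Equivalence with $\mathcal G$ | yes | not settled here |

The converse in Theorem 3.2 concerns the parameter correspondence $\boldsymbol\Omega\mapsto\boldsymbol\Omega+\boldsymbol\Omega^2$, and we do not claim that the eigenvalue bounds in (2) are necessary. Our results do not cover Fisher–Bingham densities with a linear term, nor the general rotationally symmetric alternatives of [9], for which $\mathbf S_n$ is not sufficient.

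# Appendix A: Proofs for Section 2

We drop boldface and write $S=S_n$. The Frobenius inner product is $\langle\cdot,\cdot\rangle$, the operator norm is $\|\cdot\|_{\rm op}$, and $\|Y\|_k:=(\mathrm E\|Y\|^k)^{1/k}$. We write $\circ$ for the entrywise product, $[P,Q]:=PQ-QP$, and $\operatorname{Dg}(P)$ for the diagonal part of $P$. Constants $c,C>0$ depend only on $K$ and, where relevant, on a fixed moment order. We may assume that $m$ exceeds a large constant, since otherwise Theorem 2.1 holds with $\mathrm P^*=\mathcal W_n(\Gamma)$.

Choose a basis in which $A$ is diagonal. The law of $X_1$ is then invariant under sign changes of the coordinates, so $\Omega$ is diagonal. Let $\Sigma:=p\Omega$, let $Z:=X\Omega^{-1/2}$ have rows $z_i'$, and set
$$T:=Z'Z/n,\quad G:=XX'=Z\Omega Z',\quad H:=G-I,\quad U:=(I+\Omega)^{-1},$$
$$\ell:=(n-1)/p,\qquad\rho:=(\delta+1/m)^{1/2}.$$
We will often use that $\mathrm E[z_iz_i']=I$, that $z_i'\Omega z_i=1$, and that
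$$\|\Omega\|^2\le\frac Cp,\quad\|\Omega\|_{\rm op}^2\le\frac C{pm},\quad\|\Sigma-I\|\le\rho\sqrt p,\quad m(n+p)\asymp np.$$

We start with three preliminary results. The first represents a Bingham law as a conditioned Gaussian law, as in [4,14].

**Lemma A.1.** *For any symmetric matrix $P$, any vector $u$ and any fixed $k$,*
$$\|z_1'Pz_1-\operatorname{tr}[P]\|_k\le C\|P\|\qquad\text{and}\qquad\mathrm E[e^{u'z_1}]\le e^{C\|u\|^2}.$$
*Consequently, $\|Pz_1\|_k+\|z_1'Pz_2\|_k\le C\|P\|$.*

**Proof of Lemma A.1.** Let $f_\Lambda$ be the density of $\|g\|^2$ for $g\sim\mathcal N(0,\Lambda)$. Its characteristic function has modulus $\prod_j(1+4s^2\lambda_j^2)^{-1/4}$, where the $\lambda_j$ are the eigenvalues of $\Lambda$. If $\|\Lambda\|_{\rm op}\le\|\Lambda\|/2$, concavity of the logarithm bounds this modulus by $(1+s^2\|\Lambda\|^2)^{-1}$, so that $\sup f_\Lambda\le1/(2\|\Lambda\|)$. By the Lindeberg theorem and dominated convergence, $\|\Lambda\|f_\Lambda(\operatorname{tr}[\Lambda])\to(4\pi)^{-1/2}$ as $\|\Lambda\|_{\rm op}/\|\Lambda\|\to0$. Hence there is an absolute constant $c_0\le1/8$ such that $f_\Lambda(\operatorname{tr}[\Lambda])\ge1/(4\|\Lambda\|)$ whenever $\|\Lambda\|_{\rm op}\le c_0\|\Lambda\|$.

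Take $\Lambda:=(sI-2A/p)^{-1}$, with $s$ chosen so that $\Lambda$ is positive definite with trace $p$. Then $\sqrt pX_1$ is distributed as $g$ given $\|g\|^2=p$. Suppose for now that $\|\Lambda\|_{\rm op}\le c_0\sqrt p$, and note that $\sqrt p\le\|\Lambda\|$. With $y:=\Lambda^{-1/2}g$ and $\|P\|\le1/4$, exponential tilting gives
$$\mathrm E\big[e^{y'Py-\operatorname{tr}[P]}\,\big|\,\|g\|^2=p\big]=\mathrm E\big[e^{y'Py-\operatorname{tr}[P]}\big]\frac{f_{\tilde\Lambda}(p)}{f_\Lambda(p)}\le C,$$
because $\tilde\Lambda:=\Lambda^{1/2}(I-2P)^{-1}\Lambda^{1/2}$ lies between $\frac23\Lambda$ and $2\Lambda$. The bounds on $f$, applied with one coordinate removed, also show that the conditional density of each $y_j$ is at most $C$ times the standard normal density. Thus $c\Lambda\preceq\Sigma\preceq C\Lambda$. Since $z_1$ is distributed as $\Sigma^{-1/2}\Lambda^{1/2}y$ under the conditioning, the centred variable $z_1'Pz_1-\operatorname{tr}[P]$ has sub-exponential norm at most $C\|P\|$. Taking $P=uu'$ shows that the centred variable $u'z_1$ is sub-Gaussian. The claims follow.

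It remains to check that $\|\Lambda\|_{\rm op}\le c_0\sqrt p$. Along the segment from $I/p$ to $\Omega$, the quantity $\|\Lambda\|_{\rm op}/\sqrt p$ varies continuously and starts at $p^{-1/2}$. Whenever it is at most $c_0$, the comparison $c\Lambda\preceq\Sigma$ shows that it is at most $C/\sqrt m<c_0$. It therefore never reaches $c_0$. $\square$

**Lemma A.2.** *Let $P$ and $Q$ be deterministic diagonal matrices. Then (i)*
$$\Big\|ZPTQ-Z\Big(\frac{n-1}nP+\frac{\operatorname{tr}[P]}nI\Big)Q\Big\|_2\le C\|P\|\|Q\|;$$
*(ii) $\mathrm E[U(T+T\Omega T)]=I+(I-2\Omega U)/n$ and, for any real $s$,*
$$\operatorname{Var}\big[\operatorname{tr}[P(T+T\Omega T)]\big]\le\frac Cn\Big(\|P-s\Sigma\|^2+\frac{\|P\|^2}p\Big).$$

**Proof of Lemma A.2.** (i) The $i$th row of the matrix to be bounded is
$$\frac1n\sum_{j\ne i}\big\{(z_i'Pz_j)z_j'Q-z_i'PQ\big\}+\frac1n\big(z_i'Pz_i-\operatorname{tr}[P]\big)z_i'Q .$$
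Given $z_i$, the terms of the sum are independent and centred. By Lemma A.1, the row has mean square at most $C\|P\|^2\|Q\|^2/n$.

(ii) The expectation follows from $\mathrm E[T\Omega T]=\frac1nI+\frac{n-1}n\Omega$. Moreover,
$$\operatorname{tr}[P(T+T\Omega T)]=\frac{n+1}{n^2}\sum_iz_i'Pz_i+\frac1{n^2}\sum_{i\ne j}(z_i'Pz_j)G_{ij}.$$
Replacing $P$ by $P-s\Sigma$ changes the first sum by a constant. The second term is a multiple of a U-statistic whose kernel has mean square at most $C\|P\|^2/p$. $\square$

For any $n\times p$ matrix $X$, define the symmetric matrix $L$ by
$$L_{ij}:=-G_{ij}^2\quad(i\ne j),\qquad L_{ii}:=\sum_{j\ne i}G_{ij}^2 .$$
It satisfies $L\mathbf 1=0$. Let $J:=\mathbf 1\mathbf 1'/n$, $\beta(x):=x'\Sigma x$ and $\beta_i:=\beta(X_i)=p\|\Omega z_i\|^2$. For the Bingham sample,
$$\mathrm E[L_{ii}\mid X_i]=\ell\beta_i,\qquad\beta_i\ge1/K,\qquad\|\beta_i-(1+\delta)\|_k\le C/\sqrt m,\tag{4}$$
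where the last bound follows from Lemma A.1. By Theorem 5.39 of [23], there is a constant $C_1\ge1$ such that, if $n>C_1p$, the smallest singular value of $Z$ is at least $\sqrt n/2$ with probability at least $1-2e^{-cn}$.

Let $\mathcal A(s)$ be the set of matrices $X$ for which
$$\|Z\|_{\rm op}\vee\|Z\Sigma\|_{\rm op}\le s\sqrt{n+p},\qquad\|H\|_{\rm op}\le s\sqrt{n\ell/m},\qquad s^{-1}I\preceq L/\ell+J\preceq sI,$$
and for which, if $n>C_1p$, the smallest singular value of $Z$ is at least $\sqrt{n+p}/s$.

**Lemma A.3.** *There is a constant $C_2$ such that $\mathrm P[X\notin\mathcal A(C_2)]\le C/m$.*

**Proof of Lemma A.3.** For any unit vector $u\in\mathbb R^n$, the vector $Z'u$ is sub-Gaussian by Lemma A.1. For a deterministic matrix $P$, the tail inequality of [11] gives $\|P'Z'u\|\le C(\|P\|+s\|P\|_{\rm op})$ with probability at least $1-e^{-s^2}$. A union bound over a $\frac12$-net with at most $5^n$ points yields
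$$\big(\mathrm E\|ZP\|_{\rm op}^n\big)^{1/n}\le C\big(\|P\|+\sqrt n\|P\|_{\rm op}\big),\tag{5}$$
with $C$ independent of $n$. For $P=I$ and $P=\Sigma$, the right-hand side is at most $C\sqrt{n+p}$.

Since $H$ has a zero diagonal, it is four times the average, over all subsets $\mathcal I$ of $\{1,\dots,n\}$, of the blocks $Z_{\mathcal I}\Omega Z_{\mathcal I^c}'$ padded with zeros. Apply (5) conditionally with $P=\Omega Z_{\mathcal I^c}'$, which has rank at most $n$, and then with $P=\Omega$. This gives
$$(\mathrm E\|H\|^n_{\rm op})^{1/n}\le C\sqrt{n(n+p)}/p\le C\sqrt{n\ell/m}.$$
By Markov's inequality, the three norm bounds fail with probability at most $3e^{-n}$ for a suitable constant. When they hold,
$$\max_i\beta_i\le\min\big(\|\Sigma\|_{\rm op},\|Z\Sigma\|^2_{\rm op}/p\big)\le C.\tag{6}$$

We turn to $L$. Given $X_i$, the variable $L_{ii}/\ell$ is an average of independent terms, so that $\mathrm E(L_{ii}/\ell-\beta_i)^4\le C/n^2$. Hence $\max_i|L_{ii}/\ell-\beta_i|\le1/(4K)$ with probability at least $1-C/n$. For $i\ne j$, write
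$$G_{ij}^2=\frac{\beta_i+\beta_j-1-\delta}p+Q_{ij},\qquad Q_{ij}:=\langle X_iX_i'-\Omega,X_jX_j'-\Omega\rangle,$$
and put $Q_{ii}:=0$. The integral operator with kernel $Q_{12}$ has the same non-zero spectrum as the covariance operator of $X_1X_1'$. By Lemma A.1, its operator norm is at most $C\|\Omega\|^2_{\rm op}\le C/(pm)$, and its squared Hilbert–Schmidt norm is $\mathrm E[Q_{12}^2]\le C/p^2$. Separating the terms with four distinct indices gives
$$\mathrm E\operatorname{tr}[Q^4]\le\frac{Cn^4}{p^4m^2}+\frac{Cn^3}{p^4}\le\frac{C\ell^4}m .$$
Thus $\|Q\|_{\rm op}\le\ell/(4K)$ with probability at least $1-C/m$. On these events, any unit vector $x\perp\mathbf 1$ satisfies
$$x'Lx\ge\min_iL_{ii}-\|Q\|_{\rm op}-(1+\delta)/p\ge\ell/(3K).$$
Finally, $\|L\|_{\rm op}\le2\max_iL_{ii}\le C\ell$ by (6). $\square$

Each condition in $\mathcal A(s)$ bounds a quantity that is 1-Lipschitz, for the operator norm, in one of the matrices
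$$Z/\sqrt{n+p},\qquad Z\Sigma/\sqrt{n+p},\qquad H/\sqrt{n\ell/m},\qquad L/\ell.\tag{7}$$
By mollification, there is a smooth $[0,1]$-valued function $\chi$ of these matrices that is $C$-Lipschitz for the operator norms, equals one on $\mathcal A(C_2)$ and vanishes outside $\mathcal A(2C_2)$. From now on, pointwise bounds are understood at matrices $X$ with unit rows and $\chi>0$. There, (6) holds and $\|Z\|+\|Z\Sigma\|\le C\sqrt{np}$.

Let $\mathbb S:=\{X:\|X\|^2=n\}$. Call a smooth tangent vector field $\xi$ on $\mathbb S$ *admissible* if $\xi(OX)=O\xi(X)$ for every $n\times n$ orthogonal matrix $O$. We extend $\xi$ to be homogeneous of degree zero, so that its Euclidean and spherical divergences agree. Write $\xi f$ for the derivative of $f$ along $\xi$, and put
$$\eta:=\xi\Omega^{-1/2},\qquad\dot G:=\xi X'+X\xi',\qquad b_i:=\dot G_{ii}/2 .$$
Tangency means that $\sum_ib_i=\langle Z\Omega,\eta\rangle=0$. Wherever $L+\ell J$ is invertible, define
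$$M:=(L+\ell J)^{-1},\qquad d:=Mb,\qquad B:=[\operatorname{diag}(d),G].$$
Then $d\perp\mathbf 1$ and $Ld=b$. From (6), from $\|\dot G\|\le2\|Z\Omega\|_{\rm op}\|\eta\|$ and from $\|B\|^2\le4\sum_id_i^2L_{ii}$, we obtain
$$\|b\|+\ell\|d\|\le\frac{C\|\eta\|}{\sqrt p},\qquad\|\dot G\|\le C\sqrt{\frac\ell m}\,\|\eta\|,\qquad\|B\|\le\frac{C\|\eta\|}{\sqrt n}.\tag{8}$$
Finally, for a symmetric $n\times n$ matrix $N$, let
$$F_\xi(N):=\big\langle\operatorname{Dg}(N)H-N\circ H,\ \dot G\big\rangle-\big\langle B,\ [\operatorname{Dg}(N),H^2]-2[N\circ H,H]\big\rangle .$$
This expression is linear in $N$. It appears in the following integration by parts formula.

**Lemma A.4.** *For any admissible $\xi$,*
$$\Big|\mathrm E\big[\chi^2\{\operatorname{div}\xi+2\langle XA,\xi\rangle-F_\xi(M)\}\big]\Big|\le\frac C{\sqrt m}\,\|\chi\eta\|_2 .$$

**Proof of Lemma A.4.** Let $E_i$ be the $i$th diagonal matrix unit, $B_i:=[E_i,G]$ and $v_i(X):=B_iX$. Since $B_i$ is antisymmetric, $v_i$ preserves $S$. Direct differentiation gives
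$$v_i(G_{jj}/2)=L_{ij},\qquad\operatorname{div}v_i=\operatorname{tr}[G]-nG_{ii}.$$
In particular, $\operatorname{div}v_i=0$ when the rows of $X$ have unit length.

Set $\zeta:=\xi-\sum_id_iv_i=\xi-BX$. As $Ld=b$, this field preserves the length of every row, on the whole open set where it is defined. Its Euclidean divergence thus equals its divergence on $(\mathcal S^{p-1})^n$. The log-density of the sample has derivative $2\langle XA,\xi\rangle$ along $\zeta$. The divergence theorem, applied to $\chi^2\zeta$, therefore yields
$$\mathrm E\Big[\chi^2\Big\{\operatorname{div}\xi+2\langle XA,\xi\rangle-\sum_iv_id_i\Big\}\Big]=-2\,\mathrm E[\chi\,\zeta\chi].$$

We now compute $\sum_iv_id_i=\sum_{i,j}M_{ij}\,v_ib_j-\sum_i(M(v_iL)d)_i$. By admissibility, $v_i\dot G=[B_i,\dot G]$, so that
$$v_ib_j=\mathbb I[i=j](H\dot G)_{ii}-H_{ij}\dot G_{ij}.$$
This gives the first term of $F_\xi(M)$. Next, $x'Ly=\frac12\sum_{j,k}H_{jk}^2(x_j-x_k)(y_j-y_k)$ and $B_{jk}=(d_j-d_k)H_{jk}$, so that
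$$\sum_i(M(v_iL)d)_i=\sum_{j,k}B_{jk}\sum_i(v_iG)_{jk}(M_{ji}-M_{ki}).$$
Substituting $v_iG=E_iH^2-2HE_iH+H^2E_i$ gives the second term. Hence $\sum_iv_id_i=F_\xi(M)$.

It remains to bound $\zeta\chi$. We have $\zeta Z=\eta-BZ$ and $\zeta G=\dot G-[B,H]$. By (8), $\|\zeta G\|\le C\sqrt{\ell/m}\|\eta\|$, and so
$$\|\zeta L\|_{\rm op}\le4\max_i\sum_j|H_{ij}(\zeta G)_{ij}|\le C\sqrt\ell\,\|\zeta G\|\le C\ell\|\eta\|/\sqrt m .$$
Each matrix in (7) thus has a derivative along $\zeta$ with operator norm at most $C\|\eta\|/\sqrt m$. Consequently, $|\zeta\chi|\le C\|\eta\|/\sqrt m$. $\square$

For two random quantities depending on $\xi$, write $F\simeq F'$ if there are a deterministic diagonal matrix $D$ and a random variable $R$, neither depending on $\xi$, such that $\|\chi R\|_2\le C\rho$ and
$$|F-F'-\langle ZD,\eta\rangle|\le R\|\eta\|\quad\text{for every admissible }\xi.$$
No bound is imposed on $D$. At the end of the proof, a moment identity will show that the total of these matrices is negligible.

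**Lemma A.5.** *With $a:=1/(1+\delta)$, we have $F_\xi(M)\simeq(2an/\ell)\langle Z\Omega T\Omega,\eta\rangle$.*

**Proof of Lemma A.5.** Let $\epsilon(x):=1/\beta(x)-a$ if $n>C_1p$, and $\epsilon:=0$ otherwise. Put $\epsilon_i:=\epsilon(X_i)$, $N_0:=\operatorname{diag}(a+\epsilon_i)$ and $N:=\ell M-N_0$.

The variance of $L_{ii}/\ell-\beta_i$ is at most $C/n$, and $\mathrm E[G_{12}^4]\le C/p^2$. When $n\le C_1p$, (4) also gives $n\operatorname{Var}[\beta_1]\le C$. In both cases, therefore, $\|L/\ell+J-N_0^{-1}\|_2\le C$. Since $N=-\ell M(L/\ell+J-N_0^{-1})N_0$, we get $\|\chi N\|_2\le C$. As $H_{ij}^2\le L_{ii}\le C\ell$,
$$\|\operatorname{Dg}(N)H\|+\|N\circ H\|\le C\sqrt\ell\,\|N\|.$$
It then follows from (8) that
$$|F_\xi(N/\ell)|\le C\ell^{-1/2}\|N\|\big(\|\dot G\|+\|B\|\|H\|_{\rm op}\big)\le C\|N\|\|\eta\|/\sqrt m .$$
Thus $F_\xi(M)\simeq F_\xi(N_0/\ell)$. By tangency,
$$F_\xi(aI/\ell)=(2a/\ell)\langle HZ\Omega,\eta\rangle=(2an/\ell)\langle Z\Omega T\Omega,\eta\rangle .$$
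This proves the lemma when $n\le C_1p$.

Assume now that $n>C_1p$. Then $m=p$, $\|\Sigma\|_{\rm op}\le K$, $|\epsilon|\le K$ and $\|\epsilon_1\|_k\le C/\sqrt p$. We must show that
$$F_\xi(\operatorname{diag}(\epsilon_i)/\ell)=\langle W,\eta\rangle-d'y\simeq0,$$
where the $i$th row of $W$ and the $i$th entry of $y$ are
$$W_i=\frac1\ell\sum_{j\ne i}(\epsilon_i+\epsilon_j)G_{ij}z_j'\Omega,\qquad y_i=\frac2\ell\sum_{j,k}H_{ij}H_{jk}H_{ki}(\epsilon_i-\epsilon_j).$$

*Step 1: an auxiliary claim.* Let $w$ be a function on $\mathcal S^{p-1}$ that is invariant under sign changes, with $\|w(X_1)\|_4\le C/\sqrt p$. Let $P$ be diagonal, with $\|P\|\le C/\sqrt p$. We claim that
$$\langle\operatorname{diag}(w(X_i))ZP,\eta\rangle\simeq0.\tag{9}$$
Apply admissibility to the reflection that fixes the column space of $X$. This shows that $\eta=Z\eta_0$ for some matrix $\eta_0$, and the bound on the smallest singular value gives $\|\eta_0\|\le C\|\eta\|/\sqrt n$. The matrix $D:=\mathrm E[w(X_1)z_1z_1']P$ is diagonal, with $\|D\|\le C/p$. Moreover,
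$$\langle\operatorname{diag}(w(X_i))ZP-ZD,\eta\rangle=\Big\langle\sum_iz_i\{w(X_i)z_i'P-z_i'D\},\ \eta_0\Big\rangle .$$
The summands are independent and centred, with mean square at most $C/p$. This proves (9).

*Step 2: the term $\langle W,\eta\rangle$.* We have
$$\mathrm E[W_i\mid X_i]=p\,\epsilon_iz_i'\Omega^2+p\,z_i'\Omega\,\mathrm E[\epsilon_1z_1z_1']\,\Omega$$
and, by conditional independence,
$$\sum_i\mathrm E\big\|W_i-\mathrm E[W_i\mid X_i]\big\|^2\le\frac{n^2}{\ell^2}\,\mathrm E\big[(\epsilon_1+\epsilon_2)^2G_{12}^2\|\Omega z_2\|^2\big]\le\frac Cp .$$
The first part of the conditional expectation is covered by (9), and the second has the form $z_i'D$. Hence $\langle W,\eta\rangle\simeq0$.

*Step 3: the term $d'y$.* Define
$$\nu(x):=\frac1\ell\mathrm E[y_1\mid X_1=x]=\frac{2(n-1)(n-2)}{\ell^2}\,\mathrm E\big[(x'X_2)(x'\Omega X_2)(\epsilon(x)-\epsilon_2)\big].$$
This function is centred, since $\sum_iy_i=0$. By Hölder's inequality, $|\nu(x)|\le C(|\epsilon(x)|+\|\epsilon_1\|_2)$.

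Given $X_i$, the sum defining $y_i$ is an unnormalized U-statistic of order two. Its kernel has mean square $O(p^{-3})$. Integrating out either argument produces a matrix with operator norm $O(1/p)$, so both first-order projections have mean square $O(p^{-4})$. Writing $\boldsymbol\nu$ for the vector with entries $\nu(X_i)$, we obtain
$$\mathrm E\|y-\ell\boldsymbol\nu\|^2\le Cn\ell^{-2}(n^3p^{-4}+n^2p^{-3})\le C\ell^2.\tag{10}$$

Consider next the population version of $L/\ell$, namely
$$(\mathbb Lw)(x):=\beta(x)w(x)-p\,\mathrm E[(x'X_1)^2w(X_1)].$$
It is a bounded self-adjoint operator on the space of centred square-integrable functions. On this space, Lemma A.1 and duality give $\|\mathrm E[w(X_1)X_1X_1']\|\le C\|w(X_1)\|_2/p$, so that $\mathbb L\succeq1/K-C/p$. The equation $\mathbb Lw=\nu$ therefore has a unique centred solution. It is invariant under sign changes and satisfies $\|w(X_1)\|_2\le C/\sqrt p$. The integral term of $\mathbb Lw$ is uniformly bounded by $C\|w(X_1)\|_2$, so the equation also gives $\|w(X_1)\|_4\le C/\sqrt p$.

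Let $\mathbf w$ have entries $w_i:=w(X_i)$. Given $X_i$, the entry $(L\mathbf w)_i=\sum_{j\ne i}G_{ij}^2(w_i-w_j)$ is a sum of independent terms with total mean $\ell\nu(X_i)$. Hence $\mathrm E\|L\mathbf w-\ell\boldsymbol\nu\|^2\le C\ell^2$. Together with (8) and (10), this yields
$$d'y\simeq d'L\mathbf w=b'\mathbf w=\langle\operatorname{diag}(w_i)Z\Omega,\eta\rangle,$$
and (9) concludes. $\square$

We now describe the Gaussian side. For $X\in\mathbb S$, let
$$\Psi:=X(I+S)^{1/2}\Gamma^{-1/2}=(I+G/n)^{1/2}ZU^{1/2},$$
$$t:=\frac{\|\Psi\|^2}{np}=\frac{\operatorname{tr}[U(T+T\Omega T)]}p,\qquad\varphi(X):=\frac\Psi{\sqrt t}.$$
The map $\varphi$ takes values in the sphere $\mathbb S'$ of radius $\sqrt{np}$, and $\varphi(OX)=O\varphi(X)$.

**Lemma A.6.** *(i) The map $\varphi:\mathbb S\to\mathbb S'$ is a diffeomorphism. (ii) If $\xi\Psi=u+\gamma\Psi$ for an admissible $\xi$, a matrix $u$ and a real number $\gamma$, then*
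$$\|\xi\Psi-\eta\|\le C\|\eta\|/m\qquad\text{and}\qquad\|\eta\|+|\gamma|\sqrt{np}\le C\|u\|.$$
*(iii) Let $q$ be the density on $\mathbb S$ of the image under $\varphi^{-1}$ of the uniform law on $\mathbb S'$. Then $F_\xi(M)+\xi\log q\simeq0$.*

**Proof of Lemma A.6.** (i) The map $X\mapsto X(I+S)^{1/2}$ is a diffeomorphism of $\mathbb R^{n\times p}$. It preserves singular vectors and sends the $m$ leading eigenvalues $\lambda_j$ of $S$ to $\lambda_j+\lambda_j^2$. In singular value coordinates, Lebesgue measure has density proportional to $\prod_j\lambda_j^{k_0}\prod_{j<k}|\lambda_j-\lambda_k|$, where $k_0:=(|n-p|-1)/2$. The Jacobian of the map is thus $\det(I+S)^{k_0}\prod_{j\le k}(1+\lambda_j+\lambda_k)$.

Dilating the image changes $\operatorname{tr}[S]$ at a rate proportional to $\sum_j(\lambda_j+\lambda_j^2)/(1+2\lambda_j)>0$. Each ray therefore meets the image of $\mathbb S$ exactly once, and transversally. This proves (i). Integrating the Gaussian density along rays also gives
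$$q\propto t^{-np/2}\det(I+S)^{k_0}q_1,\qquad q_1:=\prod_{j\le k}(1+\lambda_j+\lambda_k)\sum_j\frac{\lambda_j+\lambda_j^2}{1+2\lambda_j}.\tag{11}$$

(ii) We have $\|G/n\|_{\rm op}+\|U-I\|_{\rm op}\le C/m$. The derivative of $(I+G/n)^{1/2}$ along $\xi$ has Frobenius norm at most $\|\dot G\|/(2n)$, and $\|\dot G\|\|Z\|_{\rm op}/n\le C\|\eta\|/m$ by (8). This gives the first bound. Similarly,
$$\|\Psi D-ZD\|\le C\|ZD\|/m\quad\text{for any diagonal }D.\tag{12}$$
Now take the inner product of $\xi\Psi=u+\gamma\Psi$ with $Z\Sigma$. Since $\langle\eta,Z\Sigma\rangle=0$ and $\langle Z,Z\Sigma\rangle=np$, we get $|\gamma|\sqrt{np}\le C(\|u\|+\|\eta\|/m)$. The second bound follows. The identity $\langle Z,Z\Sigma\rangle=np$ and (12) also show that $c\le t\le C$.

(iii) We treat the three factors in (11) in reverse order. Since $\lambda_j\le C/m$, we have $\partial\log q_1/\partial\lambda_j=m+O(1)$. As $\sum_j\lambda_j$ is constant on $\mathbb S$, the Hoffman–Wielandt inequality gives
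$$|\xi\log q_1|\le C\sqrt m\,\|\dot G\|/n\le C\|\eta\|/m .$$

Next, $\xi\log\det(I+S)=\frac2n\langle(I+G/n)^{-1}Z\Omega,\eta\rangle$. By Lemma A.2(i),
$$(I+G/n)Z\Omega=Z\Omega+Z\Omega T\Omega=Z\Omega D_0+R_0,$$
where $D_0\succeq I$ is deterministic and diagonal, and $\|R_0\|_2\le C/p$. It follows that $\|(I+G/n)^{-1}Z\Omega-Z\Omega D_0^{-1}\|_2\le C/p$. Since $|k_0|/(np)\le1/m$, we get $k_0\,\xi\log\det(I+S)\simeq0$.

Finally,
$$-\frac{np}2\,\xi\log t=-\frac1t\big\langle Z(U+\Omega TU+UT\Omega),\eta\big\rangle .$$
The first argument of this inner product has norm at most $C\sqrt{np}$, because $\|\Omega T\|_{\rm op}\le C/m$. By Lemma A.2(ii) with $P=U$ and $s=1$,
$$\bar t:=\mathrm E[t]=1+O(1/n),\qquad\operatorname{Var}[t]\le C\rho^2/(np).\tag{13}$$
We may thus replace $t$ by $\bar t$, up to $\simeq$. Combining the three factors with Lemma A.5 gives
$$F_\xi(M)+\xi\log q\simeq\langle Z\Omega TP+ZPT\Omega,\eta\rangle,\qquad P:=\frac{an}{n-1}\Sigma-\frac U{\bar t}.$$
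This is where the quadratic correction acts: the two terms of $P$ nearly cancel, and $\|P\|\le C\rho\sqrt p$. Since $\|\Omega\|\le C/\sqrt p$, Lemma A.2(i) concludes. $\square$

We can now prove Theorem 2.1.

**Proof of Theorem 2.1.** Let $u$ be a smooth tangent field on $\mathbb S'$ that satisfies $u(O\varphi)=Ou(\varphi)$ for every orthogonal $O$. Its pull-back $\xi$ under $\varphi$ is admissible, and $(\operatorname{div}u)(\varphi)=\operatorname{div}\xi+\xi\log q$. Note that $\langle XA,\xi\rangle=\langle ZA\Omega,\eta\rangle\simeq0$. By Lemmas A.4 and A.6(iii), there is a deterministic diagonal matrix $D$ such that, for every such $u$,
$$\Big|\mathrm E\big[\chi^2\{(\operatorname{div}u)(\varphi)-\langle ZD,\eta\rangle\}\big]\Big|\le C\rho\,\|\chi\eta\|_2.\tag{14}$$
By tangency, we may add a multiple of $\Omega$ to $D$, and so assume that $\operatorname{tr}[D]=0$.

We first show that $\sigma:=\|ZD\|_2=\sqrt n\|D\|$ is at most $C\rho$. Apply (14) to the field $u(\varphi):=\varphi D-\langle\varphi D,\varphi\rangle\varphi/(np)$. Its divergence is
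$$n\operatorname{tr}[D]-\langle\varphi D,\varphi\rangle=-Y/t,\qquad Y:=n\operatorname{tr}[DU(T+T\Omega T)].$$
Lemma A.2(ii) gives $|\mathrm E[Y]|=2|\operatorname{tr}[D\Omega U]|\le C\sigma/\sqrt m$ and $\|Y\|_2\le C\sigma$. By (13) and Lemma A.3, $\|\chi^2/t-1\|_2\le C/\sqrt m$. Hence
$$\big|\mathrm E[\chi^2(\operatorname{div}u)(\varphi)]\big|\le C\sigma/\sqrt m .$$
For this field, $\xi\Psi=\Psi D+\gamma\Psi$ for some $\gamma$. Lemma A.6(ii) and (12) then give
$$\|\eta\|+|\gamma|\sqrt{np}\le C\|ZD\|,\qquad\|\eta-ZD-\gamma Z\|\le C\|ZD\|/m .$$
By Lemma A.1 and $\operatorname{tr}[D]=0$, we have $\|\langle ZD,Z\rangle\|_2\le C\sigma$ and $\|ZD\|_4\le C\sigma$. Using Lemma A.3 once more, we obtain
$$\mathrm E[\chi^2\langle ZD,\eta\rangle]\ge(1-C/\sqrt m)\sigma^2\ge\sigma^2/2 .$$
Thus (14) yields $\sigma^2\le C\rho\sigma$, as claimed.

For a general $u$, we have $\xi\Psi=\sqrt t\,u(\varphi)+\gamma\Psi$ for some $\gamma$, so that $\|\eta\|\le C\|u(\varphi)\|$. The bound on $\sigma$ therefore turns (14) into
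$$\big|\mathrm E[\chi^2(\operatorname{div}u)(\varphi)]\big|\le C\rho\,\|\chi\,u(\varphi)\|_2.\tag{15}$$

Reweight the law of $X$ by $\chi^2/\mathrm E[\chi^2]$. By Lemma A.3, this changes it by at most $C/m$ in total variation. Let $\mu$ be the resulting law of $O\varphi(X)$, with $O$ an independent uniform orthogonal matrix. Averaging an arbitrary smooth tangent field over the orthogonal group makes it equivariant, preserves $\int\operatorname{div}u\,d\mu$ and does not increase its norm in $L^2(\mu)$. Consequently, (15) implies
$$\Big|\int\operatorname{div}u\,d\mu\Big|\le C\rho\,\|u\|_{L^2(\mu)}\quad\text{for all smooth tangent fields }u\text{ on }\mathbb S'.$$
By the Riesz representation theorem, the distributional gradient of $\mu$ equals $s\mu$ for a field $s$ with $\|s\|_{L^2(\mu)}\le C\rho$. A measure whose gradient is a finite measure is absolutely continuous. Hence $\mu$ has a density $f\in W^{1,1}$ with respect to the uniform law $\mu_0$, and
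$$\int\frac{\|\nabla f\|^2}f\,d\mu_0\le C\rho^2 .$$
The sphere $\mathbb S'$ has Ricci curvature $(np-2)/(np)\ge1/2$. The Bakry–Émery logarithmic Sobolev inequality ([2], Section 5.7) thus bounds $\mathrm{KL}(\mu\|\mu_0)$ by this Fisher information.

Finally, consider the map sending $\varphi$ to $\Gamma^{1/2}\varphi'\varphi\,\Gamma^{1/2}$ divided by its trace. It sends $O\varphi(X)$ to $V_n$, and $\mu_0$ to $\mathcal W_n(\Gamma)$. The image $\mathrm P^*$ of $\mu$ therefore has the required properties. $\square$

# Appendix B: Proofs for Section 3

**Proof of Theorem 3.1.** The matrix $V_n$ determines $S_n$, since the trace of the positive semidefinite solution of $S+S^2=sV_n$ is strictly increasing in $s$. Thus $V_n$ is sufficient in $\mathcal B_{n,p}(r)$. In $\mathcal G^\circ_{n,p}(r)$, the matrix $Y'Y/\|Y\|^2$ is sufficient and has law $\mathcal W_n(\Gamma)$. Corollary 2.1(i) therefore bounds $\Delta(\mathcal B,\mathcal G^\circ)$. It also bounds the total variation distance between the laws of $Y^*/\|Y^*\|$ and $Y/\|Y\|$. Indeed, both laws are invariant under left rotations, so they have the same conditional distribution given the scatter matrix.

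It remains to treat the radius. Write $Y=g\Gamma_1^{1/2}$, where $g$ is a standard Gaussian matrix and $\Gamma_1:=p\Gamma/\operatorname{tr}[\Gamma]$. Then $\|Y\|^2=s\|g\|^2$, where $s$ is a function of $Y/\|Y\|$, and $\|g\|^2\sim\chi^2_{np}$ is independent of $Y/\|Y\|$. Since $\Gamma_1=\Sigma(I+O(1/m))$ in operator norm,
$$\mathrm E(s-1)^2\le\frac{2n\|\Gamma_1-I\|^2}{(np)^2}\le\frac{C\rho^2}{np}.$$
The total variation distance between $\chi^2_k$ and $s\chi^2_k$ is at most $C\sqrt k|s-1|$. Replacing $\|Y\|$ by the independent variable $R$ thus changes the law of $Y$ by at most $C\rho$. This bounds $\Delta(\mathcal G^\circ,\mathcal G)$, and the triangle inequality gives the remaining claims. $\square$

**Proof of Theorem 3.2.** Sufficiency follows from Theorem 3.1. For necessity, pass to a subsequence along which $r_n\ge r>0$. Let $k:=\lfloor p/2\rfloor$ and $Q(x):=\sum_{j\le k}x_j^2$, and consider the Bingham densities proportional to $e^{p\tau Q(x)}$. The density of $Q(X_1)$ is then proportional to $s^{k/2-1}(1-s)^{(p-k)/2-1}e^{p\tau s}$. Laplace's method gives, locally uniformly in $\tau$,
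$$\mathrm E_\tau[Q]\to\mu,\qquad p\operatorname{Var}_\tau[Q]\to v:=\frac{4\mu^2(1-\mu)^2}{\mu^2+(1-\mu)^2},$$
where $\mu$ maximizes $\frac14\log\{s(1-s)\}+\tau s$. The two eigenvalues of $p\Omega$ tend to $2\mu$ and $2(1-\mu)$, and $\delta\to\delta_0:=(2\mu-1)^2$.

Fix $\tau>0$ so small that $\delta_0<r$ and $\mu<2/3$. The parameters associated with $\tau$ and $\tau+(np)^{-1/2}$ then belong to $\Theta_{n,p}(r_n)$ for large $n$. By Taylor's formula for the cumulant function, the Hellinger affinity of the two Bingham samples tends to $e^{-v/8}$. The two values of $\mathrm E[Q]$ differ by $(v+o(1))/\sqrt{np}$.

In the corresponding binary subexperiment of $\mathcal G^\circ$, the log-ratio of the sums of squares in the two blocks of columns is sufficient. It equals $\log(\gamma_1/\gamma_2)$, where $\gamma_1,\gamma_2$ are the two eigenvalues of $\Gamma$, plus the log-ratio of independent $\chi^2_{nk}$ and $\chi^2_{n(p-k)}$ variables. By Scheffé's lemma, this noise is asymptotically normal in total variation, with variance $(8+o(1))/(np)$. The two values of $\log(\gamma_1/\gamma_2)$ differ by $(v+o(1))/\{\mu(1-\mu)\sqrt{np}\}$. The affinity therefore tends to
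$$\exp\Big(-\frac{v^2}{64\mu^2(1-\mu)^2}\Big)=\exp\Big(-\frac v{8(1+\delta_0)}\Big)\ne e^{-v/8}.$$
Affinities are continuous in total variation and do not decrease under Markov kernels. Asymptotically equivalent experiments must thus have the same limiting affinities, which establishes the result. $\square$

# Appendix C: Proofs for Section 4

**Proof of Theorem 4.1.** We may assume that $m$ is large. The eigenvalues of $p\Omega$ are $pe_2$ and $p\omega\in[1/2,2]$, and $\delta=(pe_2-1)^2/(p-1)\le C/m$. Hence $\Omega\in\Theta_{n,p}(K)$, and Corollary 2.1(i) applies. $\square$

**Proof of Corollary 4.1.** Let $Y$ have independent $\mathcal N(0,I+h\theta\theta')$ rows, and let $Y_\perp$ collect their coordinates in an orthonormal basis of $\theta^\perp$. Evaluated at $Y'Y/\|Y\|^2$, the statistic $R_n(\theta)$ equals $\|Y_\perp'u\|^2/\|Y_\perp\|^2$, with $u:=Y\theta/\|Y\theta\|$. The matrix $Y_\perp$ is standard Gaussian and independent of $u$, so this ratio has exactly the stated Beta distribution. The result follows from Theorem 4.1. $\square$

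**Proof of Corollary 4.2.** By sufficiency and Theorem 4.1, it is enough to test $\mathcal W_n(I)$ against the laws $\mathcal W_n(I+h\theta\theta')$. By (3), $h=(pe_2-1)(1+o(1))$.

(i) Proposition 4.1 of [9] states that $pe_2-1=(2+o(1))\kappa_n/p$ when $\kappa_n=o(p)$. Hence $h\to0$ and $nh^2/p\to0$. Average the Gaussian likelihood ratio over a uniformly distributed $\theta$. For large $n$, its second moment under the null is
$$\mathrm E\big[(1-h^2\theta_1^2)^{-n/2}\big]\le\mathrm E\big[e^{nh^2\theta_1^2}\big]\le(1-2nh^2/p)^{-1/2}\to1,$$
because the even moments of $\sqrt p\,\theta_1$ are bounded by the standard normal ones. The mixture of the alternatives thus merges with the null in total variation, which proves the claim.

(ii) By rotation invariance, the maximin test is the likelihood ratio test based on the normalized eigenvalues. It is shown in [19] that, for $p/n\to y$ and $0<h<\sqrt y$, the corresponding log-likelihood ratio is asymptotically $\mathcal N(-\sigma^2/2,\sigma^2)$ under the null, where
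$$\sigma^2=-\tfrac12\{\log(1-h^2/y)+h^2/y\}.$$
The convergence holds as a process on compact sets of values of $h$. Since $h\to\tau\sqrt y$ here, Le Cam's third lemma gives the limiting power $1-\Phi(z_\alpha-\sigma)$ stated in the corollary. $\square$
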